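\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\her}{{\mathsf H}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On a Riccati-free Proof of Strong Duality in Continuous-time and Discrete-time Linear Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

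\begin{abstract}
This paper gives a short proof of the theorem of Watanabe and Zheng that the nonconvex linear quadratic regulator (LQR) problem has no duality gap in either time domain. We take a minimizing sequence of stabilizing gains and show, by one perturbation of the state-input covariance, that a limit point of their cost matrices is dual feasible. This matrix closes the gap for all initial covariances at once. The proof uses only Lyapunov equations, one Schur complement, and one convergent subsequence. It involves no Riccati equation and no separation or strong duality theorem, and it needs neither detectability nor a positive definite input weight. When these two conditions hold, the Riccati equation and the optimal gain follow as consequences.
\end{abstract}

\section{Introduction}\label{sec:intro}

The linear quadratic regulator (LQR) \cite{kalman} asks for a feedback law that minimizes a quadratic cost along the trajectories of a linear system. The problem is nonconvex in the feedback gain, yet it has a rich duality theory \cite{yao,balakrishnan,lee,bamieh,wz-revisit}. Recently, Watanabe and Zheng \cite{wz} wrote the continuous-time and discrete-time problems as a single nonconvex program. Their main result \cite[Th.~1]{wz} is that this program has zero duality gap under stabilizability and detectability, even if the initial covariance is singular.

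The proofs known to us rest on the algebraic Riccati equation (ARE), on the duality theorem for semidefinite programs (SDPs), or on both. The proof in \cite{wz}, like its continuous-time predecessor \cite{wz-revisit}, quotes the existence and maximality of the stabilizing ARE solution. It then establishes strict dual feasibility, applies SDP duality to a relaxation, and analyzes the rank of the relaxed solution. A quicker classical route completes the square around the stabilizing ARE solution \cite{zhou}, but this moves all the work into the existence of that solution. Existence is usually proved through invariant subspaces, finite-horizon problems, or the Kleinman--Hewer iteration \cite{kleinman,hewer}; see \cite{lancaster}. The last of these is perhaps the most elementary. It still has to show that each update preserves stability, that the iterates decrease, that their limit solves the ARE, and that the limiting gain is again stabilizing. We show that strong duality can be reached without solving the ARE.

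Our proof has three features. First, it is short and self-contained. It occupies Sections~\ref{sec:proof-main} and~\ref{sec:proof-lemma}, and the only fact it needs from systems theory is Lyapunov's lemma, which we also prove. Second, it works with the identity covariance and yields a multiplier that is optimal for every covariance, so singular covariances need no separate treatment. Finally, it takes a limit of cost matrices only. The gains need not converge, and so detectability and the invertibility of the input weight play no role.

Two ideas are borrowed. Extracting a gain from a covariance matrix (Lemma~\ref{lem:bound}) is the classical change of variables \cite{feron}, and our proof of it follows the discrete-time argument of Cohen et al.\ \cite[Th.~4.2]{cohen}. The perturbation step imitates the reduced-cost test of the simplex method, familiar from linear programs for Markov decision processes \cite{manne,post}. It is also classical that the optimal cost is described by a linear matrix inequality under weak assumptions on the weights \cite{willems,schumacher}, and singular input weights were treated by SDP duality in \cite{yao}. Our contribution is therefore the proof, which to our knowledge is new, rather than the weaker hypotheses.

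Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:duality} states the results. Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} concludes. Lyapunov's lemma is proved in the appendix.

\section{Problem formulation}\label{sec:formulation}

We recall the setting of \cite{wz}. The space $\mathbb{S}^n$ of real symmetric matrices carries the inner product $\inner{S}{T}=\Tr(ST)$, which is nonnegative when $S,T\succeq0$. The labels CT and DT mark continuous and discrete time.

\subsection{Continuous-time and discrete-time LQR problems}

Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. The system is
\[
\dot x=Ax+Bu\ \ \text{(CT)},\qquad x_{t+1}=Ax_t+Bu_t\ \ \text{(DT)},
\]
and its initial state has second moment $W=\mathbb{E}[x_0x_0^\tr]\succeq0$. Put $\psi(\lambda)=2\operatorname{Re}\lambda$ in CT and $\psi(\lambda)=|\lambda|^2-1$ in DT. A matrix is \emph{stable} if $\psi(\lambda)<0$ for all its eigenvalues $\lambda$. Let $\cK$ be the set of gains $K\in\mathbb{R}^{m\times n}$ for which $A_K:=A+BK$ is stable. For $K\in\cK$, the LQR cost $J(K)$ is the expected integral (CT) or sum (DT) of $x^\tr Qx+u^\tr Ru$ over $t\ge0$ under $u=Kx$.

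We split the usual hypotheses into two parts.

\begin{assumption}\label{as:basic}
$\cK\neq\emptyset$, $Q\succeq0$, and $R\succeq0$.
\end{assumption}

\begin{assumption}\label{as:extra}
$R\succ0$, and $(Q^{1/2},A)$ is detectable: if $Aw=\lambda w$, $Q^{1/2}w=0$, and $\psi(\lambda)\ge0$, then $w=0$.
\end{assumption}

Both are imposed in \cite{wz}, together with $W\ne0$. Our proof of strong duality uses only Assumption~\ref{as:basic}.

\subsection{A unified reformulation of LQR}

For $T\in\mathbb{S}^{2n}$ with $n\times n$ blocks $T_{ij}$, the operator $\Psi$ of \cite{wz} is $\Psi(T)=T_{12}+T_{21}$ in CT and $\Psi(T)=T_{11}-T_{22}$ in DT. For $Z\in\mathbb{S}^{n+m}$, we abbreviate
\[
\cA(Z)=\Psi\!\left(\begin{bmatrix}A&B\\ I&0\end{bmatrix}Z\begin{bmatrix}A&B\\ I&0\end{bmatrix}^\tr\right),
\qquad E_K=\begin{bmatrix}I\\K\end{bmatrix},
\]
and $C=\diag(Q,R)$. The Lyapunov operator of $F\in\mathbb{R}^{n\times n}$ is $\cL_F(X)=FX+XF^\tr$ in CT and $\cL_F(X)=FXF^\tr-X$ in DT. Block multiplication gives
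\begin{align}
\cA(E_KXE_K^\tr)&=\cL_{A_K}(X),\label{eq:closed-loop}\\
\cA(\diag(0,S))&=\begin{cases}0&\text{(CT)}\\ BSB^\tr&\text{(DT)}.\end{cases}\label{eq:input}
\end{align}
The primal problem of \cite{wz} reads
\begin{equation}\label{eq:primal}
\begin{aligned}
p^\star=\inf_{K,\,X\succeq0}\quad&\inner{Q+K^\tr RK}{X}\\
\text{subject to}\quad&\cL_{A_K}(X)+W=0.
\end{aligned}\tag{Primal}
\end{equation}
Here $K$ is not required to be stabilizing. In terms of the state-input covariance $Z=E_KXE_K^\tr$, the objective is $\inner{C}{Z}$ and the constraint is $\cA(Z)+W=0$.

We will use the following textbook fact.

\begin{lemma}[Lyapunov]\label{lem:lyap}
If $F$ is stable and $V\succeq0$, then $\cL_F(X)+V=0$ has a unique solution $X\in\mathbb{S}^n$. It satisfies $X\succeq0$, and $X\succ0$ if $V\succ0$. Conversely, if $\cL_F(X)\prec0$ for some $X\succeq0$, then $F$ is stable.
\end{lemma}

In particular, each $K\in\cK$ gives a feasible pair $(K,X)$ for \eqref{eq:primal}. This $X$ is the accumulated second moment of the state (see \eqref{eq:gramian}), so the objective value of the pair is $J(K)$.

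\subsection{Problem statement}

Our aim is the following.

\begin{problem}
Prove that \eqref{eq:primal} has zero duality gap, in both time domains and for every $W\succeq0$, directly from Lemma~\ref{lem:lyap}.
\end{problem}

\section{Strong duality in LQR}\label{sec:duality}

This section introduces the dual problem and states the results. Their proofs are in Section~\ref{sec:proof}.

\subsection{Lagrange dual formulation}

For $P\in\mathbb{S}^n$, let $U(P)=C+\cA^*(P)$, where $\cA^*$ is the adjoint of $\cA$. Explicitly,
\[
U(P)=\begin{cases}
\begin{bmatrix}A^\tr P+PA+Q&PB\\ B^\tr P&R\end{bmatrix}&\text{(CT)}\\[4mm]
\begin{bmatrix}A^\tr PA-P+Q&A^\tr PB\\ B^\tr PA&R+B^\tr PB\end{bmatrix}&\text{(DT)}.
\end{cases}
\]
The dual problem of \cite{wz} is
\begin{equation}\label{eq:dual}
d^\star=\sup_{P\in\mathbb{S}^n}\ \inner{P}{W}\quad\text{subject to}\quad U(P)\succeq0.\tag{Dual}
\end{equation}
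By the definition of the adjoint, whenever $\cA(Z)+V=0$,
\begin{equation}\label{eq:gap}
\inner{C}{Z}=\inner{P}{V}+\inner{U(P)}{Z}\qquad\text{for all }P\in\mathbb{S}^n.
\end{equation}
Taking $V=W$ and $Z=E_KXE_K^\tr\succeq0$ gives weak duality, $d^\star\le p^\star$.

Each $K\in\cK$ comes with a natural multiplier. By Lemma~\ref{lem:lyap} with $F=A_K^\tr$, the equation
\begin{equation}\label{eq:PK}
E_K^\tr U(P)E_K=\cL_{A_K^\tr}(P)+Q+K^\tr RK=0
\end{equation}
has a unique solution $P=P_K\succeq0$, the \emph{cost matrix} of $K$. For this choice, the last term of \eqref{eq:gap} vanishes at every $Z$ of the form $E_KXE_K^\tr$. In particular,
\begin{equation}\label{eq:upper}
p^\star\le J(K)=\inner{P_K}{W}\qquad\text{for all }K\in\cK.
\end{equation}

\begin{remark}
The Lagrangian of \eqref{eq:primal} is $\inner{P}{W}+\inner{U(P)}{E_KXE_K^\tr}$. Its infimum over $K$ and $X\succeq0$ is at most $p^\star$, and equals $\inner{P}{W}$ if $U(P)\succeq0$. The value of the abstract Lagrange dual thus lies in $[d^\star,p^\star]$, so $p^\star=d^\star$ closes that gap as well.
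\end{remark}

\subsection{Strong duality and optimal solutions}

The following statement contains \cite[Th.~1]{wz}.

\begin{theorem}[Strong duality]\label{thm:main}
Under Assumption~\ref{as:basic}, there is a matrix $P^\star\succeq0$ with $U(P^\star)\succeq0$ such that, for every $W\succeq0$,
\[
p^\star=d^\star=\inner{P^\star}{W}.
\]
\end{theorem}

The idea is as follows. By \eqref{eq:upper}, any limit of cost matrices gives an upper bound on $p^\star$, so it suffices to find one such limit that is dual feasible. We take one of least trace. If $U(P^\star)$ had a negative direction, then adding a little covariance in that direction would produce a gain whose cost matrix has still smaller trace.

Assumption~\ref{as:extra} ensures that the primal infimum is attained. With it, we also recover \cite[Prop.~1]{wz}. Partition $U(P)$ into blocks $U_{ij}(P)$ as displayed above. When $U_{22}(P)$ is invertible, put
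\begin{align*}
G(P)&=-U_{22}(P)^{-1}U_{21}(P),\\
\cR(P)&=U_{11}(P)+U_{12}(P)G(P).
\end{align*}
The ARE is $\cR(P)=0$, and a solution is called \emph{stabilizing} if $G(P)\in\cK$.

\begin{proposition}\label{prop:solutions}
Under Assumptions~\ref{as:basic} and~\ref{as:extra}, we have:
\begin{enumerate}
\item $P^\star$ is the unique stabilizing solution of the ARE.
\item The infimum in \eqref{eq:primal} is attained by $K^\star=G(P^\star)$ and the solution $X^\star$ of $\cL_{A_{K^\star}}(X)+W=0$.
\item If $W\succ0$, then \eqref{eq:primal} and \eqref{eq:dual} have no other optimal solutions.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:solutions} is not used to prove Theorem~\ref{thm:main}. Indeed, the theorem covers cases with no stabilizing ARE solution.

\begin{example}
In CT, let $n=m=1$, $A=Q=0$, and $B=R=W=1$. The feasible gains are $K<0$, with cost $-K/2$, so $p^\star=0$ is not attained. The matrix $U(P)=\left[\begin{smallmatrix}0&P\\P&1\end{smallmatrix}\right]$ is positive semidefinite only for $P=0$, so $d^\star=0$. Here the ARE $-P^2=0$ has no stabilizing solution, and \eqref{eq:dual} has no strictly feasible point.
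\end{example}

\section{Proof of strong duality via a covariance perturbation}\label{sec:proof}

We first prove Theorem~\ref{thm:main} and the one lemma it needs. We then deduce Proposition~\ref{prop:solutions}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $\gamma=\inf_{K\in\cK}\Tr P_K\in[0,\infty)$. This is the optimal cost over stabilizing gains for the identity covariance.

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{as:basic}, if $Z\succ0$ and $\cA(Z)+I=0$, then $\inner{C}{Z}\ge\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K_j\in\cK$ with $\Tr P_{K_j}\to\gamma$. The matrices $P_{K_j}\succeq0$ have bounded trace, so after passing to a subsequence, $P_{K_j}\to P^\star\succeq0$. This construction does not involve $W$.

We claim that $\inner{U(P^\star)}{Y}\ge0$ for every $Y\succ0$. After scaling $Y$ down, we may assume $I+\cA(Y)\succeq0$. For any $K\in\cK$, Lemma~\ref{lem:lyap} then gives $X\succeq0$ with
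\[
\cL_{A_K}(X)+I+\cA(Y)=0.
\]
By \eqref{eq:closed-loop}, the matrix $Z=E_KXE_K^\tr+Y\succ0$ satisfies $\cA(Z)+I=0$. Hence Lemma~\ref{lem:bound}, \eqref{eq:gap}, and \eqref{eq:PK} yield
\begin{equation}\label{eq:key}
\gamma\le\inner{C}{Z}=\Tr P_K+\inner{U(P_K)}{Y}.
\end{equation}
Setting $K=K_j$ and letting $j\to\infty$ proves the claim.

Letting $Y$ tend to $zz^\tr$ for arbitrary $z$, we get $U(P^\star)\succeq0$. Weak duality and \eqref{eq:upper} now give, for every $W\succeq0$,
\[
\inner{P^\star}{W}\le d^\star\le p^\star\le\lim_{j\to\infty}\inner{P_{K_j}}{W}=\inner{P^\star}{W}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{sec:proof-lemma}

Partition $Z$ in the same way as $C$. Put $K=Z_{21}Z_{11}^{-1}$ and $\hat Z=E_KZ_{11}E_K^\tr$. Then $Z=\hat Z+\diag(0,S)$, where $S=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\succ0$ is the Schur complement. By \eqref{eq:closed-loop} and \eqref{eq:input},
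\[
V:=-\cL_{A_K}(Z_{11})=-\cA(\hat Z)=I+\cA(\diag(0,S))\succeq I.
\]
Thus $K\in\cK$ by Lemma~\ref{lem:lyap}. Using $C\succeq0$, \eqref{eq:gap}, \eqref{eq:PK}, and $P_K\succeq0$, we obtain
\[
\inner{C}{Z}\ge\inner{C}{\hat Z}=\inner{P_K}{V}\ge\Tr P_K\ge\gamma.
\]
This proves the lemma and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
In the language of the simplex method, $K$ is a basis, $P_K$ is its multiplier, $U(P_K)$ is its reduced cost, and $Y$ is the entering variable. The right-hand side $I\succ0$ makes every basis nondegenerate. The admissible size of $Y$ does not depend on $K$, which is why we can pass to the limit in \eqref{eq:key} without any bound on $K$ or $X$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:solutions}}

Once $P^\star$ is available, the remaining steps are standard. With $N(P)=\begin{bmatrix}-G(P)&I\end{bmatrix}$, completing the square gives
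\begin{equation}\label{eq:square}
U(P)=\diag(\cR(P),0)+N(P)^\tr U_{22}(P)N(P).
\end{equation}
Since $N(P)E_K=K-G(P)$, we have $E_K^\tr U(P)E_K=\cR(P)$ for $K=G(P)$. If $P\succeq0$, then $U_{22}(P)\succeq R\succ0$, and so $E_K^\tr U(P)E_K\succeq\cR(P)$ for all $K$. Also, Theorem~\ref{thm:main} and \eqref{eq:upper}, applied to all $W=xx^\tr$, show that
\begin{equation}\label{eq:order}
P\preceq P^\star\preceq P_K\qquad\text{if }U(P)\succeq0\text{ and }K\in\cK.
\end{equation}

\textbf{Proof of statements 1) and 2).}
By \eqref{eq:PK}, $\cR(P_{K_j})\preceq0$, so $\cR(P^\star)\preceq0$ by continuity. On the other hand, $\cR(P^\star)=E_{K^\star}^\tr U(P^\star)E_{K^\star}\succeq0$. Hence $P^\star$ solves both the ARE and \eqref{eq:PK} with $K=K^\star$. If $A_{K^\star}w=\lambda w$ with $w\ne0$, then multiplying \eqref{eq:PK} by $w^\her$ and $w$ gives
\[
\psi(\lambda)\,w^\her P^\star w+w^\her Qw+(K^\star w)^\her R(K^\star w)=0.
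\]
If $\psi(\lambda)\ge0$, all three terms vanish. Then $Q^{1/2}w=0$ and $K^\star w=0$, so $Aw=\lambda w$, contrary to detectability. Therefore $K^\star\in\cK$ and $P^\star=P_{K^\star}$, and $(K^\star,X^\star)$ has cost $\inner{P^\star}{W}=p^\star$.

Any stabilizing solution $P$ solves \eqref{eq:PK} with $K=G(P)\in\cK$, so $P=P_K\succeq P^\star\succeq0$. Then $U(P)\succeq0$ by \eqref{eq:square}, and $P=P^\star$ by \eqref{eq:order}.

\textbf{Proof of statement 3).}
Let $W\succ0$. If $P$ is dual optimal, then $P^\star-P\succeq0$ and $\inner{P^\star-P}{W}=0$, so $P=P^\star$. If $(K,X)$ is primal feasible, then $K\in\cK$ and $X\succ0$ by Lemma~\ref{lem:lyap}. By \eqref{eq:gap} and \eqref{eq:square}, its cost is
\[
p^\star+\inner{(K-K^\star)^\tr U_{22}(P^\star)(K-K^\star)}{X}.
\]
This equals $p^\star$ only if $K=K^\star$, and then $X=X^\star$.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

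We derived strong duality for continuous-time and discrete-time LQRs from the single inequality \eqref{eq:key}, which says that the cost matrix of a nearly optimal gain is nearly dual feasible. Stabilizability and positive semidefinite weights suffice for this argument. The existence and maximality of the stabilizing Riccati solution, which are inputs to the proof in \cite{wz}, come out as consequences under the usual additional assumptions.

\appendix[Proof of Lyapunov's lemma]

For stable $F$ and any $V\in\mathbb{S}^n$, set
\begin{equation}\label{eq:gramian}
X=\begin{cases}\int_0^\infty e^{Ft}Ve^{F^\tr t}\,dt&\text{(CT)}\\[1mm]
\sum_{t=0}^\infty F^tV(F^\tr)^t&\text{(DT)}.\end{cases}
\end{equation}
Then $\cL_F(X)=-V$, by the fundamental theorem of calculus or by telescoping. So the linear map $\cL_F:\mathbb{S}^n\to\mathbb{S}^n$ is onto, hence one-to-one. By \eqref{eq:gramian}, $X$ is positive (semi)definite whenever $V$ is.

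Conversely, let $X\succeq0$ and $\cL_F(X)\prec0$. If $F^\tr w=\lambda w$ with $w\neq0$, then $\psi(\lambda)\,w^\her Xw=w^\her\cL_F(X)w<0$, so $\psi(\lambda)<0$.\hfill$\square$

\end{document}
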